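# Exact Asymptotic Tracking of Networked Strict-Feedback Systems via Constant-Threshold State Triggering Above the Leader's Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the states of an uncertain nonlinear system are transmitted only after changing by a constant threshold, existing designs leave a residual tracking error. We show that this residual can be removed without shrinking the thresholds. We consider strict-feedback agents on a directed graph rooted at a leader with known amplitude and bandwidth bounds. The mismatched nonlinearities are unknown, nonparametric, smooth and time invariant, with known local bounds on their derivatives. Samples and event times are exact. Suppose that the leader signal crosses the triggering levels of every output sensor at a positive rate, and those of every broadcasting node faster than the Nyquist rate. Then a fully distributed scheme keeps all states and inputs bounded, drives every tracking error to zero, and has a positive minimum inter-event time. The condition on the thresholds does not involve the nonlinearities, and the Nyquist rate cannot be lowered for the leader's sensor. The main tool is a rigidity lemma: two models that predict the same time for one transversal level crossing, under all nearby inputs, agree along the whole preceding trajectory. The result establishes solvability; no convergence rate or efficient implementation is claimed.

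## I. Introduction

State triggering saves communication by transmitting a measurement only when it has moved by a given threshold. The usual price is accuracy. Already for integrator networks, the standard protocol reaches a neighborhood of consensus with constant thresholds, and exact consensus with thresholds that decay to zero [2]. State-triggered adaptive schemes for parametric uncertainty were developed in [3]–[5].

Sun, Huang and Song [1] treated networks of strict-feedback agents with mismatched, nonparametric uncertainty, in which every state and the leader are triggered with constant thresholds. They obtained semi-global convergence to a residual set whose bound grows with the thresholds. They describe this as a trade-off among communication, accuracy and control effort, and suggest time-varying thresholds as a remedy.

Recent prescribed-performance and funnel designs confine the error to a chosen band under event-based broadcasting or actuation [6], [7]. Nonparametric learning gives asymptotic tracking when the state is measured continuously [8]. To our knowledge, no earlier result gives zero asymptotic error for nonparametric nonlinear plants observed only through constant-threshold sensors, even for one scalar agent.

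There is a reason to expect that none could. An agent that tracks well produces essentially only the events of the reference itself, perhaps a few per period. In between, it runs in open loop on unknown and possibly unstable dynamics. Forcing an additional event generally costs an excursion comparable to the threshold, which cannot be repeated forever.

We show that the *times* of the naturally occurring events contain enough information. The contributions are as follows.

- **i)** We prove a rigidity lemma for level-crossing times (Lemma 2). It implies that arbitrarily small input perturbations can make the state observable from events, and can separate any two models that differ near the reference.
- **ii)** Consider one smooth, time-invariant strict-feedback agent with known local derivative bounds and exact event times. It can track, with zero asymptotic error, any reference from a known compact shift-invariant class that it can forecast asymptotically and that keeps crossing two adjacent triggering levels with a margin and with bounded gaps (Theorem 1). No smallness of the thresholds relative to the nonlinearities is needed.
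- **iii)** For a band-limited leader, we obtain fully distributed exact tracking by such agents on any leader-rooted digraph, provided that the broadcasting nodes have crossing rates above the Nyquist rate (Theorem 2). For the leader's sensor this rate is sharp (Theorem 3 and Section V).

Several ingredients have precedents. Level-crossing feedback and the information carried by event times were studied for linear plants in [9], [10], and learning control from encoder time stamps in [11]. Asking what any feedback law can achieve follows [12]. Discarding inconsistent models is the set-membership principle [13]. Observability under generic inputs and from finitely many samples goes back to [14], [15]. Recovery of band-limited signals from event times is known [16], [17], and our Lemma 6 and Theorem 3 rest on classical density theorems [18], [19]. The new part is the exact control of an unknown nonlinear plant, whose output is not band limited, from its own level crossings.

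Section II formulates the problem. Section III treats one agent and Section IV the network. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

The network is a directed graph on the nodes $0,1,\dots,N$. Node $0$ is the leader and the other nodes are agents. An edge $(j,i)$ means that agent $i$ receives the triggered output of node $j$, and $j$ is then a neighbor of $i$. A node with an outgoing edge is called *broadcasting*. Vectors carry the maximum norm $|\cdot|$.

### B. Problem Formulation

Agent $i$ obeys

$$
\dot x_{i,k}=x_{i,k+1}+f_{i,k}(x_{i,1},\dots,x_{i,k}),\quad k=1,\dots,n_i, \tag{1}
$$

with input $u_i=x_{i,n_i+1}$ and output $y_i=x_{i,1}$. The leader has output $y_0$.

Each state, and also $y_0$, has a sensor with its own constant threshold. For a signal $x$ with threshold $\Delta>0$, set $t_0=0$ and

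$$
t_{l+1}=\inf\{t>t_l:|x(t)-x(t_l)|\ge\Delta\},\qquad \bar x(t)=x(t_l)\ \text{ on }[t_l,t_{l+1}). \tag{2}
$$

An agent has a clock, its own triggered states, the triggered outputs of its neighbors, and the corresponding thresholds. No other messages are exchanged.

A triggered output $\bar y$ takes values in the *lattice* $y(0)+\Delta\mathbb Z$. An interval $[\ell,\ell+\Delta]$ between adjacent lattice points is a *cell*. A *record* is a right-continuous lattice-valued step function whose jumps, the events, are $\pm\Delta$. A continuous function $z$ *fits* a record $\bar y$ on an interval if $|z-\bar y|\le\Delta$ there and $z=\bar y$ at the events. Every output fits its own record. We shall use the following fact and its mirror image.

**(F)** If $z$ fits $\bar y$ on $[t',t'']$, with $z(t')<\ell$ and $z(t'')>\ell+\Delta$, then $\bar y$ jumps from $\ell$ to $\ell+\Delta$ at some time in $(t',t'']$.

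Indeed, $\bar y(t')\le\ell$ and $\bar y(t'')\ge\ell+\Delta$.

For $c>0$, a *$c$-crossing* of the cell $[\ell,\ell+\Delta]$ by a signal is a time interval such that the signal is at most $\ell-c$ at one endpoint and at least $\ell+\Delta+c$ at the other. For each cell of the output lattice of node $i$, take the largest number of nonoverlapping $c$-crossings by $y_0$ inside an interval $I$. Let $\nu_{i,c}(I)$ be the sum of these numbers over all cells. The *crossing rate* of node $i$ is

$$
D_i=\sup_{c>0,\;L>0}\ \liminf_{t\to\infty}\frac{\nu_{i,c}([t,t+L])}{L}. \tag{3}
$$

It depends only on $y_0$ and on the lattice.

We seek a fully distributed scheme such that:

- all states and inputs are bounded;
- $y_i(t)-y_0(t)\to0$ for every agent;
- the inter-event times of every sensor have a positive lower bound.

**Assumption 1.** Every agent can be reached from the leader by a directed path.

**Assumption 2.** The functions $f_{i,k}$ are smooth. Agent $i$ knows a nondecreasing function $\beta_i$ such that every partial derivative of $f_{i,k}$ of order $m\ge0$ is bounded at $x\in\mathbb R^k$ by $\beta_i(m+|x|)$.

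**Assumption 3.** For known $A,\Omega>0$, the signal $y_0$ belongs to the set $\mathcal B$ of entire functions of exponential type at most $\Omega$ that are real and bounded by $A$ on $\mathbb R$.

**Assumption 4.** $D_i>0$ for every agent, and $D_j>\Omega/\pi$ for every broadcasting node $j$, including the leader.

**Remark 1.** Every smooth nonlinearity satisfies the bound in Assumption 2 for some $\beta_i$, which may grow arbitrarily fast. The set $\mathcal B$ consists of the signals bounded by $A$ with spectrum in $[-\Omega,\Omega]$, and $\Omega/\pi$ is their Nyquist rate. By Bernstein's inequality, $\mathcal B$ is compact in $C^\infty(\mathbb R)$, that is, under locally uniform convergence of all derivatives.

**Remark 2.** Suppose that the oscillation of $y_0$ is at least $M$ on every sufficiently late interval of length $P$. Counting cells gives $D_i\ge(M/\Delta-2)/P$ for every lattice of spacing $\Delta$. Assumption 4 then holds for all initial states whenever the output thresholds are below $M/(2+\Omega P/\pi)$. The other thresholds are arbitrary. The agents need not know $M$, $P$ or the rates $D_i$.

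## III. Control of One Agent Using Forecasts of the Reference

We drop the agent index and write $\Delta$ for the output threshold. For a scalar signal $y$, the capital letter denotes its *jet* $Y=(y,\dot y,\dots,y^{(n-1)})$, and

$$
\|y\|_I=\max_{0\le m\le n}\ \sup_I|y^{(m)}|.
$$

Let $\mathcal Y\subset C^\infty(\mathbb R)$ be a known compact, shift-invariant set containing $y_0$. In this section the agent is given, at each time $t$, a *forecast* $r_t\in\mathcal Y$ such that

$$
\lim_{t\to\infty}\|r_t-y_0\|_{[t,t+L]}=0\quad\text{for every }L>0. \tag{4}
$$

The speed of convergence is unknown. A known reference with all derivatives bounded is a special case: take $r_t=y_0$ and let $\mathcal Y$ be the closure of its shifts.

### A. Reading and Resetting the State

The first lemma uses large, fast maneuvers. It will be invoked only finitely often.

**Lemma 1.** Consider $\dot x_k=x_{k+1}+e_k(t)$, $k=1,\dots,n$, where $x_{n+1}=u$ and $|e_k|\le\beta(\max_{l\le k}|x_l|)$ for a known nondecreasing $\beta$. Let $x_k$ have threshold $\Delta_k$. For all $\rho\ge1$ and $0<\eta<1$ there is a procedure, using only the triggered states, with the following properties. When started from a state of norm at most $\rho$ with a target of norm at most $\rho$, it:

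- stops within time $\eta$;
- reports the starting state to accuracy $\eta$;
- leaves the state within $\eta$ of the target.

Meanwhile $x$ and $u$ are bounded, $u$ is piecewise constant, and $|x_1|<\rho+2\Delta_1+2$.

**Proof.** See Appendix A.

A suitable $\rho$ is always known, since $|x_k|\le|\bar x_k|+\Delta_k$. Two further routines follow.

*Parking.* Reset the state to $0$ with $\eta=1/2$. Then alternate a fixed short period of zero input, during which $|x|\le1$, with a reset to $0$ using $\rho=1$ and $\eta=1/2$. After the first reset, $|y|<2\Delta+3$.

*Identification.* Reset to a point $\xi$, apply $u=0$ for a short time $s$, and read the state. A difference quotient gives $f(\xi)$ with error $O(s+\eta/s)$, uniformly under Assumption 2. Repeating this on a fine grid determines $f$ on any box, to any prescribed accuracy, in finite time.

### B. Information Carried by a Level Crossing

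Let $\mathcal F$ be the set of triangular maps $f$ allowed by Assumption 2. It is compact in $C^\infty$. Differentiating the output gives

$$
Y=\Phi_f(x),\qquad y^{(n)}=u+F_f(Y).
$$

The $k$th component of $\Phi_f$ is $x_k$ plus a function of $x_1,\dots,x_{k-1}$. Hence $\Phi_f$ is a global diffeomorphism, and $\Phi_f$, $\Phi_f^{-1}$ and $F_f$ depend continuously on $f$ in $C^\infty$.

Let $\bar A$ bound $\|r\|_{\mathbb R}$ on $\mathcal Y$. Fix a smooth cutoff $\chi$ that equals $1$ for $|Y|\le\bar A+1$ and $0$ for $|Y|\ge\bar A+2$. The *models* are the elements of

$$
\mathcal M=\{\chi F_f:f\in\mathcal F\}.
$$

We give $\mathcal M$ the supremum distance. By compactness, this induces the $C^\infty$ topology.

A *hypothesis* is a pair $(F,X)\in\mathcal M\times\mathbb R^n$. Its output under an input $u$ is the solution of $y^{(n)}=u+F(Y)$ with initial jet $X$. The distance between two hypotheses is the larger of the distances between their models and between their jets.

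A smooth signal $y$ has a *passage* at the lattice level $\ell$ on $[t',t'']$ if:

- $y(t')<\ell-\Delta$ and $y(t'')>\ell$, or the mirror image holds;
- $y=\ell$ at exactly one time $\tau\in[t',t'']$, and $\dot y(\tau)\ne0$.

Passages persist under $C^1$-small perturbations. They have two further properties.

**(P1)** If $z$ is uniformly close enough to $y$ and fits a record, that record has an event of value $\ell$ close to $\tau$. This follows from (F) and the uniqueness of $\tau$.

**(P2)** If $y$ takes values strictly below and strictly above some cell on an interval, then an arbitrarily small smooth perturbation supported in its interior creates a passage in that interior. To see this, choose interior times $t'<t''$ at which these values are taken. Add a small multiple of a bump equal to $1$ on $[t',t'']$, chosen by Sard's theorem so that the far end $\ell$ of the cell is a regular value there. Then move $t''$ to just after the first time at which $\ell$ is reached.

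The next lemma is the key to the paper.

**Lemma 2 (rigidity).** Let $\Psi(Y,H)$ be smooth with $\partial\Psi/\partial H$ bounded. Let $y^\circ$ be smooth on a compact interval $I$ with left endpoint $\alpha$, and have a passage in the interior of $I$. Put

$$
\mathcal U=\{y^\circ+p:\ p\in C_c^\infty(\operatorname{int}I),\ \|p\|_I<\gamma\},
$$

where $\gamma>0$ is small enough for the passage to persist. Denote its time by $\tau(y)$. For $y\in\mathcal U$, let $h$ solve

$$
h^{(n)}=\Psi(Y,H),\qquad H(\alpha)=H_0, \tag{5}
$$

with $H_0$ fixed. If $h(\tau(y))=0$ for every $y\in\mathcal U$, then $h\equiv0$ on $[\alpha,\tau(y)]$ for every $y\in\mathcal U$.

**Proof.** See Appendix B.

We apply Lemma 2 twice: to a solution $h$ of the variational equation, and to the difference $h$ between the outputs of two hypotheses.

Fix $K\ge1$ such that every $v\in\mathbb R^n$ is the jet at $0$ of some $p\in C_c^\infty(-\frac12,\frac12)$ with $\|p\|_{\mathbb R}\le K|v|$. For an integer $T\ge1$, put

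$$
c=1/T,\qquad \varepsilon_0=c/(4K).
$$

Let $\mathcal R_q$ be the set of $r\in\mathcal Y$ having a $c$-crossing in each interval

$$
I_m=[(m-1)T/n,\;mT/n],\qquad m=1,\dots,qn.
$$

This set is closed in $\mathcal Y$, hence compact.

**Lemma 3 (observing input).** For each $\varepsilon\in(0,\varepsilon_0]$ there are $\sigma>0$ and $C\ge1$ with the following property. For all $F\in\mathcal M$, $r\in\mathcal R_1$ and $X$ with $|X-R(0)|\le\varepsilon_0$, there is a smooth input on $[0,T]$ such that:

(a) The output $y$ of $(F,X)$ satisfies $\|y-r\|_{[0,T]}<K|X-R(0)|+\varepsilon$ and $|Y(T)-R(T)|<\varepsilon$.

(b) Let $y_1,y_2$ be outputs of hypotheses with models $F_1,F_2$. If $\|y_m-y\|_{[0,T]}\le\sigma$ for $m=1,2$, and both outputs fit a common record, then

$$
|Y_1(T)-Y_2(T)|\le C\max_{m=1,2}\ \sup_{[0,T]}|(F_m-F)(Y_m(t))|.
$$

**Lemma 4 (separating input).** For each $\varepsilon\in(0,\varepsilon_0]$ and $\delta>0$ there is $\eta>0$ with the following property. Let $F,G\in\mathcal M$ and $r\in\mathcal R_3$, and let $X,Z$ be within $\varepsilon$ of $R(0)$. Suppose that $|F(\xi)-G(\xi)|\ge\delta$ at some $\xi$ within $\varepsilon$ of $R([T,2T])$. Then there is a smooth input on $[0,3T]$ such that:

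(a) The output $y$ of $(F,X)$ satisfies $\|y-r\|_{[0,3T]}<2K\varepsilon$.

(b) The outputs of a hypothesis within $\eta$ of $(F,X)$ and of a hypothesis within $\eta$ of $(G,Z)$ never fit a common record.

**Proofs.** See Appendix C.

### C. Controller Design

The controller works in *epochs*. Successive epochs use $T=1,\ 1,2,\ 1,2,3,\dots$, so every positive integer recurs. Fix one epoch.

**Accuracy levels.** By Gronwall's inequality there is $E\ge1$ such that two hypotheses driven by the same input, on an interval $I$ of length at most $3T$, satisfy

$$
\|y_1-y_2\|_I\le E\Big(|X_1-X_2|+\sup_I|(F_1-F_2)(Y_2(t))|\Big). \tag{6}
$$

For $j\ge0$ let $\varepsilon_j=\varepsilon_0(16K^2)^{-j}$. Let $\sigma_j,C_j$ come from Lemma 3 with $\varepsilon=\varepsilon_{j+1}/4$. We may assume that $\sigma_j\le\varepsilon_{j+1}/4$, that $\sigma_j$ is nonincreasing, and that $C_j$ is nondecreasing. Set

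$$
\theta_j=\frac{\sigma_j}{2E},\qquad \delta_j=\frac{\theta_j}{4EC_j}. \tag{7}
$$

Let $\eta_j$ come from Lemma 4 with $\varepsilon=4K\varepsilon_{j+1}$ and $\delta=\delta_{j+1}/2$. Put $\eta_j'=\eta_j/(3EC_j)$.

**Initialization.** Let $\mathcal X$ be a box containing $\Phi_f^{-1}(\{|Y|\le\bar A+2\})$ for all $f\in\mathcal F$. Members of $\mathcal F$ that coincide on $\mathcal X$ have the same model, and the same map $\Phi$ on $\mathcal X$. By compactness, members that are close enough on $\mathcal X$ have models within $\delta_0$ of each other, and maps $\Phi$ within $\theta_0/4$ on $\mathcal X$.

The agent parks for at least one time unit and then identifies $f$ to this accuracy. This leaves a closed set $\mathcal F'\subset\mathcal F$ containing $f$. At the time $t$ when identification ends, the agent picks $f'\in\mathcal F'$ and resets to $\Phi_{f'}^{-1}(R_t(t))$. It uses $\eta$ so small that, at the stopping time $s_0$, the true jet is within $\theta_0/2$ of $R_t(s_0)$. Define

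$$
S_0=\{\chi F_{f''}:f''\in\mathcal F'\}\times\{X:|X-R_t(s_0)|\le\theta_0/2\}.
$$

**Information sets.** Decisions are taken at the times $s_k=s_0+kT$, which delimit *blocks*. To obtain $S_{k+1}$, keep the hypotheses of $S_k$ whose outputs fit $\bar y$ on $[s_k,s_{k+1}]$, and advance their jets to time $s_{k+1}$. These sets are compact. The sets $\mathcal M_k$ of models occurring in $S_k$ are compact and decreasing.

With $r=r_{s_k}$, define:

- $o_k$, the largest distance from a jet in $S_k$ to $R(s_k)$;
- $d_k$, the largest distance between two jets in $S_k$;
- $m_k(j)$, the maximum of $|F(\xi)-G(\xi)|$ over $F,G\in\mathcal M_k$ and over $\xi$ within $2K\varepsilon_j$ of $R([s_k,s_k+5T])$.

Level $j$ is *admissible* at $s_k$ if

$$
r(s_k+\cdot)\in\mathcal R_5,\qquad o_k\le\varepsilon_j,\qquad d_k\le\theta_j,\qquad m_k(j)\le\delta_j. \tag{8}
$$

It is *contested* if it is admissible and some $F,G\in\mathcal M_k$ differ by at least $\delta_{j+1}/2$ at a point within $4K\varepsilon_{j+1}$ of $R([s_k+3T,s_k+4T])$.

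**Actions.** An action keeps the forecast $r$ with which it started. It uses Lemmas 3 and 4 with the level-$j$ parameters and a shifted time origin.

A *$j$-hold* lasts one block. It applies the input of Lemma 3 for a model in $\mathcal M_k$ and a jet occurring in $S_k$.

A *$j$-test* lasts five blocks and uses a pair $F,G$ that contests level $j$.

1. In the first block, apply a $j$-hold with the model $F$.
2. In the second block, apply a $j$-hold with the model $G$, even if $G$ has just been discarded.
3. Let $X$ be the jet of a hypothesis in $S_{k+2}$ whose model is within $\eta_j'$ of $F$. If there is none, take any jet in $S_{k+2}$. Choose $Z$ likewise for $G$. Apply the input of Lemma 4 for three blocks.

**Supervisor.** At each $s_k$, the first applicable rule is followed.

1. If level $0$ is not admissible, start the next epoch.
2. If a test is in progress and no lower level is contested, continue it.
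3. If some level is contested, abandon any test in progress and start a test at the lowest contested level.
4. Otherwise, apply a hold at the highest admissible level $j\le k$.

**Lemma 5.** Let an action of level $j$ start at $s_k$, where that level is admissible, with forecast $r$.

(a) On each of its blocks, the outputs of all current hypotheses satisfy $\|y-r\|\le2K\varepsilon_j$.

(b) At the end of each of its blocks, the surviving jets are within $3\varepsilon_j/4$ of $R$ and within $\theta_j$ of each other.

(c) A $j$-hold ends with all jets within $\varepsilon_{j+1}/2$ of $R$. If also $o_k\le\varepsilon_{j+1}$ and $m_k(j+1)\le\delta_{j+1}$, then $d_{k+1}\le\theta_{j+1}$.

(d) After a completed $j$-test, either no model within $\eta_j'$ of $F$ survives, or no model within $\eta_j'$ of $G$ survives.

**Proof.** See Appendix D.

**Theorem 1.** Consider one agent (1) with the sensors (2), under Assumption 2. Suppose that the forecasts satisfy (4) and that $y_0\in\mathcal Y$ has a positive crossing rate on the agent's output lattice. Then the controller above, started at any time from any state, ensures that:

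i) $x$ and $u$ are bounded;

ii) $y^{(m)}(t)-y_0^{(m)}(t)\to0$ for $m=0,\dots,n$, and $u-u^*\to0$, where $u^*=y_0^{(n)}-F_f(Y_0)$ is the ideal feedforward input;

iii) the inter-event times of every sensor have a positive lower bound.

**Proof.** Since $2K\varepsilon_0\le1/2$, Lemma 5(a) keeps all hypotheses in the region where $\chi=1$. During actions the plant therefore coincides with its model $\chi F_f$, and the true hypothesis stays in every $S_k$. Each epoch lasts at least one time unit, so the solution exists for all time.

**1) Finiteness of the number of epochs.** The crossing rate is positive, so there are $c^*,L>0$ such that every late interval of length $L$ contains a $c^*$-crossing by $y_0$. Choose an integer $T^*\ge\max\{nL,2/c^*\}$. By (4), for $T=T^*$ we have $r_t(t+\cdot)\in\mathcal R_5$ at all large $t$.

Consider a sufficiently late epoch with $T=T^*$. Initialization gives $m_k(0)\le\delta_0$ for all $k$. By (4), two forecasts issued in $[s_k-5T,s_k]$ have jets within $\varepsilon_0/4$ of each other at $s_k$. Hence level $0$ is admissible at $s_0$. By Lemma 5(b) and induction, it is admissible at every $s_k$. Such an epoch never ends.

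If there were infinitely many epochs, $T^*$ would recur at arbitrarily late times, which is a contradiction. We now work in the last epoch, whatever its value of $T$.

**2) Convergence.** We prove the following statement by induction on $j$.

**(I$_j$)** For all large $k$, level $j$ is admissible at $s_k$ and no lower level is contested.

Statement (I$_0$) holds because the epoch never ends. Assume (I$_j$). Then eventually all actions have level at least $j$, and no $j$-test is abandoned.

*Step 1: level $j$ is contested only finitely often.* By Lemma 5(d), each completed $j$-test removes a ball of radius $\eta_j'$ centered at a model that was present when the test began. These centers are $\eta_j'$-separated in the compact set $\mathcal M$. Hence there are finitely many $j$-tests. Whenever level $j$ is contested at a late time, a $j$-test is in progress or is started. This proves the claim.

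*Step 2: the models agree to the next accuracy.* Let $\mathcal M_\infty=\bigcap_k\mathcal M_k$, and let $\Lambda$ be the set of limit points of $Y_0(t)$ as $t\to\infty$. Take $\xi$ within $3K\varepsilon_{j+1}$ of $\Lambda$. The intervals $[s_k+3T,s_k+4T]$ cover a half-line. By (4), $\xi$ is therefore within $4K\varepsilon_{j+1}$ of $R_{s_k}([s_k+3T,s_k+4T])$ for infinitely many $k$. Step 1 and (I$_j$) give

$$
|F(\xi)-G(\xi)|<\delta_{j+1}/2\qquad\text{for all }F,G\in\mathcal M_\infty .
$$

For large $k$, every model in $\mathcal M_k$ is within $\delta_{j+1}/4$ of $\mathcal M_\infty$. Also, by (4) and because $Y_0(t)$ approaches $\Lambda$, the points entering $m_k(j+1)$ lie within $3K\varepsilon_{j+1}$ of $\Lambda$. Thus $m_k(j+1)\le\delta_{j+1}$ for all large $k$.

*Step 3: the jets agree to the next accuracy.* Every late block belongs to a $j$-hold or to an action of level at least $j+1$. By Lemma 5(b) and (c), it ends with all jets within $3\varepsilon_{j+1}/4$ of the jet of that action's forecast. With (4), this gives $o_k\le\varepsilon_{j+1}$ for all large $k$. Step 2 and a second use of Lemma 5(b) and (c) give $d_k\le\theta_{j+1}$ for all large $k$. This proves (I$_{j+1}$).

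The levels of the actions therefore tend to infinity. Lemma 5(a) and (4) give convergence of $y-y_0$ and its first $n$ derivatives to zero. Since $u=y^{(n)}-F_f(Y)$, statement ii) follows.

**3) Boundedness and exclusion of Zeno behavior.** The signals are bounded on bounded time intervals. Statement ii) and $x=\Phi_f^{-1}(Y)$ then give i). Hence $\dot x$ is bounded, and consecutive events of $x_k$ are at least $\Delta_k/\sup|\dot x_k|$ apart. ∎

**Remark 3.** After the last initialization, the controller uses only the output events. It keeps learning with perturbations whose size tends to zero, so it needs no further excursions of the size of the threshold.

## IV. Distributed Control Using Intermittent State Feedback

### A. Parent Selection and Leader Estimation

Each agent first finds a neighbor whose information comes from the leader. It does so without knowing the graph, using only triggered outputs. In this section $\Delta_j$ is the output threshold of node $j$.

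All agents park from time $0$. For $t\ge1$, a parked agent $j$ satisfies $|\bar y_j|<3\Delta_j+3$. At time $1$, every agent with the leader as a neighbor adopts the leader as its *parent*. Any other agent waits for the first time $t\ge1$ at which a neighbor $j$ has $\bar y_j(t)>3\Delta_j+3$, and adopts one such neighbor.

After adopting a parent, agent $i$ finishes any reset in progress. It then resets to $(4\Delta_i+5,0,\dots,0)$ with $\eta=1/2$, which forces $\bar y_i>3\Delta_i+3$. Finally it starts the controller of Section III with $\mathcal Y=\mathcal B$.

Let $t_l$ be the event times of the parent $j$. The forecast $r_t$ is any minimizer over the compact set $\mathcal B$ of

$$
J_t(g)=\max_{t_l\le t}\ e^{t_l-t}\,|g(t_l)-\bar y_j(t_l)|. \tag{9}
$$

**Lemma 6.** If $y_j-y_0\to0$ and $D_j>\Omega/\pi$, then the forecasts defined by (9) satisfy (4).

**Proof.** See Appendix E.

### B. Main Results

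**Theorem 2.** Consider the network (1) with the sensors (2), under Assumptions 1–4. The scheme above ensures that:

i) all states and inputs are bounded;

ii) for every agent, $y_i-y_0$ and its first $n_i$ derivatives tend to zero, as does the difference between $u_i$ and the ideal feedforward input;

iii) the inter-event times of every sensor have a positive lower bound.

**Proof.** Every agent that adopts a parent raises its triggered output above $3\Delta_i+3$ in finite time. By Assumption 1, all agents adopt parents in finite time. An agent can be adopted only strictly after it has adopted a parent itself. The parent relation is therefore a tree rooted at the leader.

We argue by induction on depth in this tree. The parent $j$ of an agent is either the leader or an agent for which $y_j-y_0\to0$ is already known. It is broadcasting, so $D_j>\Omega/\pi$. Lemma 6 gives (4). Since $D_i>0$, Theorem 1 gives i)–iii) for the agent. The leader's events are at least $\Delta_0/(A\Omega)$ apart, because $|\dot y_0|\le A\Omega$. ∎

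The *upper uniform density* of a set $\mathcal T\subset\mathbb R$ is

$$
\lim_{L\to\infty}\ \sup_t\ \frac{\#(\mathcal T\cap[t,t+L])}{L}.
$$

**Theorem 3.** Let $y_0\in\mathcal B$ with $\sup|y_0|<A$. Suppose that its event times $t_0<t_1<\cdots$ form an infinite set of upper uniform density below $\Omega/\pi$. Suppose also that it does not graze its triggering levels: for some $\mu>0$ and all $l$,

$$
|y_0(t)-\bar y_0(t)|\le\Delta_0-\mu\min\{1,\,t_{l+1}-t\}\quad\text{on }[t_l,t_{l+1}). \tag{10}
$$

Then there is $\tilde y_0\in\mathcal B$, arbitrarily close to $y_0$ in the uniform norm, with the same record and with $\limsup_{t\to\infty}|\tilde y_0-y_0|>0$. Consequently, no deterministic scheme that observes the leader only through $\bar y_0$ tracks both leaders asymptotically.

**Proof.** Beurling's interpolation theorem [18] states the following. If a uniformly separated real set has upper uniform density below $\Omega/\pi$, then every bounded sequence on it is interpolated by an entire function of exponential type at most $\Omega$ that is bounded on $\mathbb R$.

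The event times are uniformly separated. Add to them a sequence of midpoints of inter-event intervals whose successive distances tend to infinity. The enlarged set is separated and has the same upper uniform density. Interpolate $0$ at the event times and $1$ at the added points, and take the real part on $\mathbb R$. Call the result $\varphi$.

Both $\varphi$ and $\dot\varphi$ are bounded, so $|\varphi(t)|\le C\min\{1,t_{l+1}-t\}$ on $[t_l,t_{l+1})$ for some constant $C$. Put $\tilde y_0=y_0+s\varphi$, with $0<s<\mu/C$ so small that $\tilde y_0\in\mathcal B$. It equals $y_0$ at each $t_l$, and by (10) it has no event in between. The two records thus coincide, while $\tilde y_0-y_0=s$ at the added points. The agents move identically under the two leaders. ∎

**Remark 4.** Under Assumptions 1–4, the trade-off described in [1] concerns only the transient. The limiting error is zero and the input approaches the ideal one, for all thresholds allowed by Assumption 4. The graph need not be balanced, and no bound on the initial states is used. In exchange, Assumptions 2 and 3 ask for more prior knowledge than is assumed in [1].

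**Remark 5.** The scheme searches over infinite-dimensional compact sets, and its constants come from compactness arguments. Its initial maneuvers can be very large. We prove convergence of each trajectory, but not Lyapunov stability, a convergence rate, or robustness to disturbances and timing errors. We also do not prove that the conditions on the agents' own crossing rates are necessary, and we leave the boundary case $D_0=\Omega/\pi$ open.

## V. Illustrative Examples

**Example 1.** The leader simulated in [1] is

$$
y_0=0.5\sin(0.1t)+0.5\sin(0.05t).
$$

Take $A=1$ and $\Omega=0.1$. The period is $40\pi$, and the range contains $[-0.88,0.88]$ in its interior. Every lattice of spacing at most $0.44$ has at least three cells in this interval, and each is crossed twice per period. Hence

$$
D_i\ge\frac{6}{40\pi}>\frac{0.1}{\pi}.
$$

Theorem 2 gives exact tracking with all output thresholds as large as $0.44$ and all other thresholds arbitrary. This holds for all initial states and all networks satisfying Assumptions 1 and 2. For comparison, the simulations in [1] use thresholds between $0.005$ and $0.1$ and leave a residual error.

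**Example 2.** Let $y_0=a\sin\omega t$ with $\Delta_0<a<A$, $0<\omega\le\Omega$, and $a/\Delta_0$ not an integer. Put $m=\lfloor a/\Delta_0\rfloor$. There are $4m$ events per period, and (10) holds. Both the event density and $D_0$ equal $2m\omega/\pi$. Thus the leader's sensor satisfies Assumption 4 if $2m\omega>\Omega$, and Theorem 3 applies if $2m\omega<\Omega$.

Now let $0<D^*<\Omega/\pi$. Choose $m=1$ and $D^*<2\omega/\pi<\Omega/\pi$, and take the agents' thresholds small enough that their crossing rates exceed $\Omega/\pi$. Strict lower bounds on crossing rates survive uniformly small perturbations of the leader. Hence both leaders of Theorem 3 satisfy Assumption 4 with the leader's bound $\Omega/\pi$ replaced by $D^*$, yet no scheme tracks both. That bound therefore cannot be lowered.

## VI. Conclusion

For smooth, time-invariant strict-feedback agents with known local derivative bounds and exact event times, constant triggering thresholds do not force a residual tracking error. If the reference can be forecast and crosses the triggering levels at a positive rate, the event times suffice to learn the dynamics along it with vanishing perturbations. On a leader-rooted digraph, a band-limited leader can be tracked exactly when, in addition, the broadcasting nodes operate above the Nyquist rate. This rate is sharp for the leader's sensor. Finite-dimensional implementations and convergence rates remain open.

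## Appendix A

**Proof of Lemma 1.** We use induction on $n$. Put $\rho_1=\rho+2\Delta_1+2$ and $b=\beta(\rho_1)+1$. Choose $V\ge\rho$ with $2b\rho_1/V\le\eta/4$. All estimates below are made up to the first time at which $|x_1|=\rho_1$, and they will show that there is no such time.

The procedure *cruises* upward or downward by keeping $x_2$ within $1$ of $V$ or $-V$. It will cruise twice, for a total time at most $2\rho_1/V$. If $n=1$, cruising means $u=\pm V$.

If $n>1$, the tail $(x_2,\dots,x_n)$ satisfies the hypothesis of the lemma with the bound $\beta(\max\{\rho_1,\cdot\})$. There is $s>0$ such that, under $u=0$, a tail starting within $1/2$ of $(\pm V,0,\dots,0)$ stays within $1$ of that point for time $s$. Cut each cruise into pieces of length at most $s$, run with $u=0$. Before each piece, call the tail procedure with radius $V+1$, target $(\pm V,0,\dots,0)$ and accuracy $\eta'\le\eta/2$. The first call reports the starting tail. One final call sends the tail to its target.

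Neither the bound on the number of calls nor the bound $|x_2|<V+2\Delta_2+3$ during the calls depends on $\eta'$. For small $\eta'$, the calls together last at most $\eta/2$ and move $x_1$ by at most $\eta/4$.

Let $\psi(t)$ be $V$ times the signed cruising time since the starting time $t^0$. Then

$$
|x_1(t)-x_1(t^0)-\psi(t)|\le\eta/2. \tag{11}
$$

First cruise upward until $\psi=2\Delta_1+1$. By (11), $x_1$ rises by more than $2\Delta_1$, so it has an event at some time $t^1$. Report $\hat x_1=\bar x_1(t^1)-\psi(t^1)$, which is within $\eta/2$ of $x_1(t^0)$. Then cruise until $\psi=x_1^*-\hat x_1$, where $x_1^*$ is the target. By (11), the final error in $x_1$ is at most $\eta$.

The total variation of $\psi$ is at most $2(2\Delta_1+1)+2\rho+1/2\le2\rho_1$, as required. The whole procedure lasts at most $3\eta/4$. Finally, $|x_1(t^0)+\psi|\le\rho_1-1$ throughout, so (11) gives $|x_1|\le\rho_1-1/2$. ∎

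## Appendix B

**Proof of Lemma 2.** Fix $y\in\mathcal U$ and a direction $p\in C_c^\infty(\operatorname{int}I)$. The derivative of $\tau$ in this direction is $-p(\tau)/\dot y(\tau)$. The derivative $v$ of $h$ has zero initial jet and satisfies

$$
\mathcal Lv:=v^{(n)}-\sum_{i=0}^{n-1}b_iv^{(i)}=\sum_{i=0}^{n-1}a_ip^{(i)}. \tag{12}
$$

Here $a(t)=\partial\Psi/\partial Y$ and $b(t)=\partial\Psi/\partial H$ are evaluated along $(Y,H)$.

Let $\Gamma(\cdot,s)$ solve $\mathcal L\Gamma=0$ with jet $(0,\dots,0,1)$ at $s$. Then $\Gamma(t,s)$ is $(t-s)^{n-1}$ times a smooth function. Apply variation of constants to (12), and integrate the $i$th term by parts $i\le n-1$ times. The boundary terms vanish, and we obtain

$$
v(t)=\int_\alpha^tQ(t,s)p(s)\,ds,\qquad Q(t,s)=\sum_{i=0}^{n-1}(-\partial_s)^i\big[\Gamma(t,s)a_i(s)\big]. \tag{13}
$$

The kernel $Q$ is smooth, and $\mathcal LQ(\cdot,s)=0$ for each $s$.

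We claim that for every $m\ge0$ and every $y\in\mathcal U$,

$$
h^{(m)}(\tau)=0,\qquad \partial_t^iQ(\tau,s)=0\quad(0\le i<m,\ \alpha\le s\le\tau). \tag{14}
$$

The case $m=0$ is the hypothesis. Assume (14) for some $m$. Differentiating (13) gives

$$
v^{(m)}(t)=\int_\alpha^t\partial_t^mQ(t,s)p(s)\,ds+\sum_{i=0}^{m-1}\frac{d^{\,m-1-i}}{dt^{\,m-1-i}}\Big[(\partial_t^iQ)(t,t)\,p(t)\Big].
$$

At $t=\tau$, every term in the expanded sum contains a factor $\partial_t^{i'}\partial_s^{i''}Q(\tau,\tau)$ with $i'<m$. These factors vanish by (14).

The identity $h^{(m)}(\tau(y))=0$ holds throughout $\mathcal U$, so we may differentiate it in the direction $p$:

$$
\int_\alpha^\tau\partial_t^mQ(\tau,s)p(s)\,ds-\frac{h^{(m+1)}(\tau)}{\dot y(\tau)}\,p(\tau)=0.
$$

Taking $p$ supported in $(\alpha,\tau)$ shows that $\partial_t^mQ(\tau,\cdot)=0$ on $[\alpha,\tau]$. Taking $p(\tau)\ne0$ then shows that $h^{(m+1)}(\tau)=0$. This proves (14) for $m+1$.

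For $s\le\tau$, the solution $Q(\cdot,s)$ of $\mathcal LQ=0$ has zero jet at $\tau$, so it vanishes identically. By (13), $v=0$ on $[\alpha,\tau]$ for every $p$. By (12), $a=0$ on this interval.

Differentiating (5) in time now gives $\mathcal L\dot h=0$ on $[\alpha,\tau]$. By (14), $\dot h$ has zero jet at $\tau$. Thus $\dot h\equiv0$, and $h\equiv h(\tau)=0$ on $[\alpha,\tau]$. ∎

## Appendix C

Every smooth $y$ with $Y(0)=X$ is the output of $(F,X)$ under $u=y^{(n)}-F(Y)$. It therefore suffices to design $y$.

**Proof of Lemma 3.** Fix $(F,X,r)$. Start from $y=r+p$, where $p$ has jet $X-R(0)$ at $0$ and is chosen as in the definition of $K$. Since $\|p\|\le c/4$, this signal takes values strictly below and above a cell in each of $I_1,\dots,I_n$. We perturb it successively inside these intervals, by so little that (a) holds.

Consider the variational equation

$$
w^{(n)}=DF(Y)\,W. \tag{15}
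$$

Suppose that passages at $\tau_1,\dots,\tau_{m-1}$ have been fixed in $I_1,\dots,I_{m-1}$. Suppose also that the initial jets of the solutions of (15) vanishing at these times form a space of dimension $n-m+1$. Changes inside $I_m$ do not affect this space. Choose a nonzero element of it, with solution $w$.

By (P2), create a passage inside $I_m$. Apply Lemma 2 on $I_m$ with $\Psi(Y,H)=DF(Y)H$ and $h=w$. The jet of $w$ never vanishes, so some arbitrarily small perturbation gives $w(\tau_m)\ne0$. The dimension drops by one. After $n$ steps, only the zero solution of (15) vanishes at all of $\tau_1,\dots,\tau_n$.

The map $W(0)\mapsto(w(\tau_1),\dots,w(\tau_n))$ is thus invertible. It depends continuously on the coefficients and on the nodes. By variation of constants there are $\gamma,C'>0$ such that

$$
w^{(n)}=a(t)W+b(t),\quad w(t_1)=\dots=w(t_n)=0\quad\Longrightarrow\quad |W(T)|\le C'\sup|b|, \tag{16}
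$$

whenever $\sup|a-DF(Y)|\le\gamma$ and $|t_m-\tau_m|\le\gamma$ for all $m$.

Keep the resulting input for all data $(F',X',r')$ near $(F,X,r)$. Property (a) persists because its inequalities are strict. Let $y_1,y_2$ be as in (b) for the primed data. If the neighborhood and $\sigma$ are small, then by (P1) their common record has events at times $t_m$ within $\gamma$ of $\tau_m$. Hence $w=y_1-y_2$ vanishes at these times. It satisfies the equation in (16) with

$$
a=\int_0^1DF'(Y_2+sW)\,ds,\qquad b=(F_1-F')(Y_1)-(F_2-F')(Y_2).
$$

For a small neighborhood and small $\sigma$, the coefficient $a$ is within $\gamma$ of $DF(Y)$. This proves (b) on the neighborhood, with $C=\max\{1,2C'\}$.

The set of data is compact, so a finite subcover gives uniform $\sigma$ and $C$. ∎

**Proof of Lemma 4.** Fix the data, including $\xi$ and a time $s\in[T,2T]$ with $|\xi-R(s)|\le\varepsilon$. Add to $r$ two bumps as in the definition of $K$, centered at $0$ and $s$, so that the jet becomes $X$ at time $0$ and $\xi$ at time $s$. Their supports are disjoint, so the change has norm at most $K\varepsilon\le c/4$. By (P2), an arbitrarily small further change inside $(2T,3T)$ creates a passage there, at some level $\ell$. Call the resulting signal $y^\circ$.

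For $y$ near $y^\circ$, let $z$ be the output of $(G,Z)$ under $u=y^{(n)}-F(Y)$. Then $h=z-y$ satisfies

$$
h^{(n)}=G(Y+H)-F(Y),\qquad H(0)=Z-X.
$$

Suppose that $h(\tau(y))=0$ for all sufficiently small perturbations of $y^\circ$ supported in $(0,3T)$. Lemma 2 gives $h\equiv0$ on $[0,\tau]$ for $y=y^\circ$. At time $s<\tau$ this yields $G(\xi)=F(\xi)$, a contradiction.

Hence some $y$ satisfying (a) has $z(\tau)\ne\ell$. Fix its input. If a hypothesis near $(F,X)$ fits a record, then by (P1) the record has an event of value $\ell$ near $\tau$. At that time, the output of any hypothesis near $(G,Z)$ differs from $\ell$. This proves (b) for some $\eta>0$.

The same input works, with $\eta/2$, for all nearby data. The set of data is compact, so a finite subcover gives a uniform $\eta$. ∎

## Appendix D

**Proof of Lemma 5.** We call the output $y$ of Lemma 3(a) or Lemma 4(a) the *plan*.

In a hold, the plan is within $Ko_k+\varepsilon_{j+1}/4$ of $r$. It thus lies in the region where (8) bounds the differences between models. By (6) and (7), every current hypothesis stays within

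$$
E(\theta_j+\delta_j)\le\sigma_j\le\varepsilon_{j+1}/4
$$

of the plan. Its output therefore satisfies

$$
\|y-r\|\le Ko_k+\varepsilon_{j+1}/2\le2K\varepsilon_j, \tag{17}
$$

and its final jet is within $\varepsilon_{j+1}/2$ of $R$. Lemma 3(b) gives $d_{k+1}\le C_j\delta_j\le\theta_j$.

Under the additional hypotheses in (c), the bound (17) improves to $2K\varepsilon_{j+1}$. Lemma 3(b) then gives $d_{k+1}\le C_j\delta_{j+1}\le\theta_{j+1}$. This proves (a)–(c) for holds.

The same argument applies to the second block of a test, because $G\in\mathcal M_k$ and $m_k(j)$ covers all five blocks. In the last three blocks, the plan is within $2K\cdot4K\varepsilon_{j+1}=\varepsilon_j/2$ of $r$. By (6), every hypothesis in $S_{k+2}$ stays within

$$
E(C_j\delta_j+\delta_j)\le\theta_j/2\le\varepsilon_j/4
$$

of the plan. This proves (a) and (b) for tests.

For (d), take two hypotheses in $S_{k+2}$ whose models are within $\eta_j'$ of $F$. By Lemma 3(b) for the first block, their jets at $s_{k+1}$ differed by at most $C_j\eta_j'$. By (6), their jets at $s_{k+2}$ differ by at most $E(C_j+2)\eta_j'\le\eta_j$. Thus every such hypothesis is within $\eta_j$ of $(F,X)$.

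Likewise, Lemma 3(b) for the second block places every hypothesis whose model is within $\eta_j'$ of $G$ within $\eta_j$ of $(G,Z)$. By Lemma 4(b), the two groups cannot both have survivors. ∎

## Appendix E

**Proof of Lemma 6.** We use the following consequence of the Cartwright–Levinson theorem [19, Lecture 17]. If $\varphi\not\equiv0$ is entire of exponential type at most $\Omega$ and bounded on $\mathbb R$, then it has at most $(\Omega/\pi+o(1))\rho$ zeros in $[-\rho,0]$ as $\rho\to\infty$.

By (3), there are $c,L>0$ and an integer $\nu>\Omega L/\pi$ such that $\nu_{j,c}([t,t+L])\ge\nu$ for all large $t$. Eventually $|y_j-y_0|<\min\{c,\Delta_j/4\}$. By (F), every late interval $(t,t+L]$ then contains at least $\nu$ events of $y_j$. Between consecutive late events $y_0$ moves by at least $\Delta_j/2$, so these events are at least $\Delta_j/(2A\Omega)$ apart.

Since $y_j-y_0\to0$, we have $J_t(r_t)\le J_t(y_0)\to0$. For each fixed integer $q$, it follows that $r_t-y_0$ tends to zero uniformly over the events in $[t-qL,t]$.

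The functions $(r_t-y_0)(t+\cdot)$ lie in the compact set $2\mathcal B$. Let $\varphi$ be any limit point as $t\to\infty$. By the counting and separation just shown, $\varphi$ has at least $q\nu$ distinct zeros in $[-qL,0]$ for every $q$. Since $\nu/L>\Omega/\pi$, this forces $\varphi\equiv0$. Hence $(r_t-y_0)(t+\cdot)\to0$ in $C^\infty(\mathbb R)$, which implies (4). ∎
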